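# What a Query Is Worth in Flow Diffusion: A Sharp Power Law for the Retrieval Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Query-aware flow diffusion retrieves a subgraph by spreading a budget of mass over edges that the query has reweighted. Its recovery guarantees concern queries that suppress edges by superpolynomial factors, whereas the weights used in practice change by a bounded factor. We determine how much a bounded reweighting can achieve. If the query changes relative edge weights by a factor of at most $\kappa$, then everything it retrieves with budget $M$ is also retrieved by the query-agnostic diffusion with budget $O(M^{\theta})$, where

$$\theta=\Big(\cosh\tfrac{\log\kappa}{4}+\sqrt2\,\sinh\tfrac{\log\kappa}{4}\Big)^2 .$$

This holds on every graph whose base weights have bounded ratio, and the exponent is optimal for every $\kappa$. We also find the exact exponent when a volume $M^\beta$ may be missed. It tends to $\frac12(\kappa^{1/2}+\kappa^{-1/2})$ as $\beta\to1$. The same method shows that the symmetrized Green metric of any reversible Markov chain is stable under such reweighting, with optimal factor $\sqrt\kappa$.

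## 1 Introduction

Flow diffusion places mass on seed nodes and lets it spread until no node exceeds its capacity (Fountoulakis et al., 2020; Yang & Fountoulakis, 2023). The nodes that overflow form the output. The injected mass bounds the volume of the output, so it acts as a budget. Zhou et al. (2026) turned this process into a retriever, QAFD-RAG, by making the edge weights depend on the query.

Their analysis and their experiments use the query in different ways. The recovery theorem treats Product weights, in a regime where edges leaving the relevant set become superpolynomially weak. The default experimental configuration uses Hybrid weights, for which the query multiplies each edge by a number between $1/2$ and $3/2$. Such a query cannot close any edge. Its effect can still compound over many hops, and the standard entrywise perturbation bound for Markov chains allows a change exponential in the number of nodes (O'Cinneide, 1993).

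This leads to the following question.

> **Q:** *How much more mass does a diffusion that ignores the query need in order to retrieve, from the same seeds, what the query-aware diffusion retrieves?*

In the worst case the answer is a power of the budget, and we compute that power. For $\kappa\ge1$ and $\beta\in[0,1]$, put

$$\lambda:=\tfrac14\log\kappa,\qquad \theta(\kappa,\beta):=\beta+\Big(\sqrt{1-\beta}\,\cosh\lambda+\sqrt2\,\sinh\lambda\Big)^2. \tag{1}$$

Our contributions are as follows.

**C1. A comparison theorem for all graphs.** Up to constants, budget $M^{\theta(\kappa,\beta)}$ without the query recovers all but volume $M^\beta$ of what budget $M$ retrieves with it (Theorem 5). No expansion, growth or random-graph assumption is needed.

**C2. Matching examples.** The exponent is optimal for every $\kappa>1$ and every $\beta$. The examples use the Hybrid weights themselves, with two-dimensional embeddings (Theorem 7).

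**C3. Linear diffusions.** Hitting probabilities of reversible chains, and hence personalized PageRank scores, obey an analogous sharp law (Theorem 8).

**Notation.** $G=(V,E)$ is a finite connected graph with positive edge weights $w$. Its Laplacian is $(Ly)_u=\sum_{v\sim u}w_{uv}(y_u-y_v)$, and $L_{DD}$ is the principal submatrix on $D\subseteq V$. A vector $y$ is *subharmonic*, *harmonic* or *superharmonic* at $u$ if $(Ly)_u$ is $\le0$, $=0$ or $\ge0$, respectively. For an arbitrarily oriented edge $e=(u,v)$, write $\nabla_ey=y_v-y_u$ and $y_e(r)=(1-r)y_u+ry_v$. Functions act on vectors entrywise. Logarithms are natural, $\log^+=\max(\log,0)$, and $\mathrm e$ is Euler's number.

## 2 Methodology

### 2.1 Framework Overview

Fix capacities $T_u\ge1$ and a probability vector $\sigma$ on $V$, the seed distribution. The *volume* of a set $S$ is $T(S)=\sum_{u\in S}T_u$. For a budget $0<M<T(V)$, flow diffusion solves

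$$\min_{x\ge0}\ \tfrac12\,x^\top Lx+x^\top(T-M\sigma).$$

The minimizer $x$ is unique. Its support $S_w(M)$ is the *retrieved set*, and it is a proper subset of $V$. The optimality conditions are

$$Lx\ge M\sigma-T\quad\text{on }V,\qquad\text{with equality on }S_w(M). \tag{2}$$

The final mass $M\sigma-Lx$ is nonnegative, has total $M$, and equals $T$ on $S_w(M)$. Hence

$$|S_w(M)|\le T(S_w(M))\le M. \tag{3}$$

For $M\ge T(V)$ we set $S_w(M)=V$. Multiplying $w$ by a constant does not change $S_w(M)$.

Let $H$ be the cosine similarity of embeddings, assumed positive on edges. The query-agnostic weights and the Hybrid weights of Zhou et al. (2026) are

$$w^0_{uv}=H(u,v),\qquad w^q_{uv}=H(u,v)\big(a+b\,(H(u,q)+H(v,q))\big). \tag{4}$$

### 2.2 Contrast and the Cost of Reaching a Set

**Definition 1 (Contrast and spread).** The *contrast* between weightings $w$ and $w'$ is $\max_e(w'_e/w_e)\big/\min_e(w'_e/w_e)$. The *spread* of $w$ is

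$$\frac{w_{\max}}{w_{\min}}\cdot\max\Big\{1,\ \max_u\frac{\deg(u)}{T_u}\Big\}.$$

If $a>2b\ge0$, the contrast between $w^0$ and $w^q$ is at most $(a+2b)/(a-2b)$ for every query. With the capacities $T_u=\deg(u)$ of QAFD-RAG, the spread is just $w_{\max}/w_{\min}$.

We compare two diffusions through the budget each needs to reach a set $R\neq\emptyset$. For $D\subseteq V\setminus R$, let $h_D$ be the function that equals $1$ on $R$, is harmonic on $D$, and vanishes elsewhere. Then $0\le h_D\le1$. Moreover, $h_D$ is superharmonic on $R$ and subharmonic off $R$. Define

$$Q_D(w):=\frac{\langle T,h_D\rangle}{\langle\sigma,h_D\rangle}\in[T(R),\infty].$$

**Lemma 2 (Retrieval tests).**

*(i) If $\phi\ge0$ is subharmonic off $R$ and $\langle T,\phi\rangle<M\langle\sigma,\phi\rangle$, then $S_w(M)$ meets $R$.*

*(ii) If $M<T(V)$ and $R\subseteq S=S_w(M)$, then $Q_{S\setminus R}(w)\le M$.*

The next identity expresses a weighted energy as a difference of entropies. Let $f_0(z)=z\log z-z$, with $f_0(0)=0$. For $\tau>0$, let $f_\tau(z)=\int_0^z\log^+(s/\tau)\,ds$. Thus $f_0''(z)=1/z$ and $f_\tau''(z)=\mathbf 1_{z>\tau}/z$.

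**Lemma 3 (Entropy identity).** *Let $p,y\in\mathbb R^V_{+}$ and $\tau\ge0$. If $\tau=0$, assume that $y_u>0$ whenever $p_u>0$. Then*

$$\mathcal I_\tau(p,y):=\sum_e w_e(\nabla_ey)^2\int_0^1p_e(r)f_\tau''(y_e(r))\,dr=\sum_{u:\,p_u>0}p_uf_\tau'(y_u)(Ly)_u-\langle p,Lf_\tau(y)\rangle,$$

*where edges on which $p$ vanishes at both ends are omitted.*

Two applications of this identity give the main estimate.

**Lemma 4 (Sensitivity of the cost).** *Let $\emptyset\ne R\subseteq U\subsetneq V$. Suppose the weights $w_e(t)=w_e\mathrm e^{t\xi_e}$ have spread at most $\Gamma$ for all $t\in[0,1]$. Put $Q(t)=\min_{D\subseteq U\setminus R}Q_D(w(t))$, and assume $Q(0)<\infty$. Then $Q$ is Lipschitz, and for almost every $t$,*

$$\Big|\frac{d}{dt}\log Q\Big|\le\|\xi\|_\infty\sqrt{\log\frac{\mathrm eQ}{T(R)}\cdot\log\big(\mathrm e\Gamma|U|Q\big)}.$$

The right side depends only logarithmically on the size of the graph explored. Integrating the inequality therefore yields a power law.

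## 3 Upper and Lower Guarantees

Our main result bounds what any reweighting of contrast $\kappa$ can accomplish.

**Theorem 5 (Budget comparison).** *Let $w$ and $w'$ have contrast at most $\kappa$, and let each have spread at most $\Gamma$. Let $M\ge1$, $\bar M=\mathrm e\Gamma M$ and $\beta\in[0,1]$. Then*

$$T\big(S_w(M)\setminus S_{w'}(M')\big)<\bar M^{\beta}\qquad\text{for all }M'\ge\bar M^{\theta(\kappa,\beta)}.$$

Every node has capacity at least $1$, so the case $\beta=0$ gives containment. Applying it in both directions gives the following.

**Corollary 6 (Query-independent sandwich).** *Suppose that, for every query $q$, the weights $w^q$ and $w^0$ have contrast at most $\kappa$ and spread at most $\Gamma$. With $\theta=\theta(\kappa,0)$, every query and every $M\ge1$ satisfy*

$$S_{w^0}\big(M^{1/\theta}/(\mathrm e\Gamma)\big)\ \subseteq\ S_{w^q}(M)\ \subseteq\ S_{w^0}\big((\mathrm e\Gamma M)^{\theta}\big).$$

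Thus no query can remove the inner set from the output. Likewise, the answers to all queries with the given seed distribution lie in one set of volume at most $(\mathrm e\Gamma M)^\theta$, which can be computed in advance.

Theorem 5 also controls the bulk of the output. Fix $\kappa$, $\Gamma$ and $\delta\in(0,1)$, and choose $\beta$ so that $\bar M^\beta=\delta M$. Then $1-\beta=O(1/\log M)$. Consequently all but volume $\delta M$ of $S_w(M)$ is retrieved by $w'$ with budget

$$M^{\frac12(\sqrt\kappa+1/\sqrt\kappa)}\ \mathrm e^{O(\sqrt{\log M})}. \tag{5}$$

None of these exponents can be lowered.

**Theorem 7 (Optimality).** *Fix $a>2b>0$, $\beta\in[0,1]$ and $\delta\in(0,1)$, and let $\kappa=(a+2b)/(a-2b)$. For arbitrarily large $M$ there is a graph with $T_u=\deg(u)$, a single seed, unit embeddings in $\mathbb R^2$ and a query $q$ with the following properties. The weights (4) satisfy $w^0_e\in[1/\sqrt2,1]$, and*

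$$\Big|S_{w^q}(M)\setminus S_{w^0}\big(M^{\theta(\kappa,\beta)-\delta}\big)\Big|\ge M^{\beta-\delta}.$$

*The same holds with $\kappa=(a+2b)/a$ and all similarities nonnegative.*

The graph is a subdivided diagonal strip of the square lattice. Its effective conductances grow geometrically along the strip, and this pulls the mass forward. Without the query, the mass also drifts sideways and is lost to a hub. The query reduces the sideways drift by favoring one lattice direction.

**Linear diffusions.** Let $Z\subset V$ be a nonempty absorbing set, and let $s,v$ lie in one component of $G-Z$. Let $F_w(s,v)$ be the probability that the $w$-weighted random walk from $s$ hits $v$ before $Z$. Put

$$A_w=2-\log F_w(s,v),\qquad B_w=2-\log F_w(v,s).$$

**Theorem 8 (Stability of hitting probabilities).** *If $w$ and $w'$ have contrast at most $\kappa$, then, with no assumption on the spread,*

$$\sqrt{A_{w'}}+\sqrt{B_{w'}}\le\kappa^{1/4}\big(\sqrt{A_w}+\sqrt{B_w}\big)\qquad\text{and}\qquad A_{w'}+B_{w'}\le\sqrt\kappa\,(A_w+B_w).$$

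*Both constants are optimal. Consequently, personalized PageRank with teleport probability $\alpha\in(0,1)$ satisfies*

$$\pi'_s(v)\,\pi'_v(s)\ \ge\ \alpha^2\mathrm e^{-4(\sqrt\kappa-1)}\big(\pi_s(v)\,\pi_v(s)\big)^{\sqrt\kappa},$$

*where $\pi$ and $\pi'$ are computed from $w$ and $w'$.*

The quantity $-\log F_w(s,v)-\log F_w(v,s)$ is the symmetrized Green metric. The constants in Theorem 8 do not depend on the graph. By exhaustion, the bounds on $A$ and $B$ therefore extend to infinite locally finite networks.

## 4 Evaluation at the Deployed Parameters

Zhou et al. (2026) use $a=1$ and $b=1/4$. Table 1 evaluates (1) for this choice. By Theorems 5 and 7, each entry is an exact worst-case exponent, up to rounding.

**Table 1:** Exponent of the budget that replaces the query.

| Range of similarities | $\kappa$ | Every node ($\beta=0$) | $\beta=1/2$ | Bulk ($\beta\to1$) |
|---|---|---|---|---|
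| $[-1,1]$ | $3$ | $2.049$ | $1.771$ | $1.155$ |
| $[0,1]$ | $3/2$ | $1.320$ | $1.230$ | $1.021$ |

For individual nodes, the query can be worth slightly more than squaring the budget. For large relevant sets it is worth much less. Suppose the similarities are nonnegative, the spread is bounded, and the query-aware diffusion recovers a set $R$ with budget $O(T(R))$. By (5), the agnostic diffusion from the same seeds recovers 99% of the volume of $R$ with budget $O(T(R)^{1.021})$.

## 5 Conclusion, Limitations, and Future Work

A bounded reweighting by the query is worth at most a power of the retrieval budget, and (1) is the exact power at every level of tolerated loss.

The results concern the exact minimizer with the seeds held fixed, so they do not measure the benefit of query-dependent seed selection. They are asymptotic, and constant factors can matter at practical budgets. We prove optimality for bounded spread only. The proofs also use symmetric weights, so they do not cover directed reweighting such as that of Lau et al. (2026). Two natural next questions are the optimal dependence on the spread and the exponent on restricted graph classes, such as trees.

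# Appendix

## A1 Extended Related Work

### A1.1 Flow Diffusion and Obstacle Problems

Yang & Fountoulakis (2023) and Zhou et al. (2026) prove recovery of planted sets by reweighted flow diffusion in random models. The underlying process is the divisible sandpile (Levine & Peres, 2009). Lemma 2 is a form of its known duality with subharmonic functions and optimal stopping; see also Bou-Rabee et al. (2026).

The closest precedent for Theorem 5 is Euclidean. For uniformly elliptic operators in divergence form, Caffarelli's mean value sets are the continuum analogues of $S_w(M)$. They are comparable to balls (Blank & Hao, 2013), a result that builds on the Green function comparison of Littman et al. (1963). In that setting, bounded reweighting is worth only a constant factor of mass. Theorems 5 and 7 show what replaces this statement on arbitrary graphs.

### A1.2 Perturbation of Markov Chains

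The bound of O'Cinneide (1993) loses a factor exponential in the number of states. Thiede et al. (2014) refine it using chain-dependent hitting probabilities. Guha (2026) compares harmonic functions with a fixed boundary under relative conductance errors. Bounded reweighting preserves the elliptic Harnack inequality (Barlow & Murugan, 2018). However, it can destroy the Liouville property (Benjamini, 1991) and change mixing times by unbounded factors (Ding & Peres, 2013).

The Green metric was introduced by Blachère & Brofferio (2007). The method closest in spirit to Theorem 8 is Agmon's, which derives exponential decay from inequalities between quadratic forms (Agmon, 1982; Keller & Pogorzelski, 2021).

### A1.3 Positioning of This Work

Lemma 3 is an elementary discrete Itô formula, and combining entropy identities with Cauchy–Schwarz is a standard device. To our knowledge, the differential inequality of Lemma 4, the exponent (1) and its optimality, and the inequalities of Theorem 8 are new.

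## A2 Proof of Main Results

### A2.1 Proof of Lemma 2

(i) The claim is trivial if $M\ge T(V)$. Otherwise, suppose the minimizer $x$ vanishes on $R$. By (2),

$$0<\langle\phi,M\sigma-T\rangle\le\langle\phi,Lx\rangle=\langle L\phi,x\rangle\le0,$$

which is a contradiction.

(ii) Both $h=h_{S\setminus R}$ and $x$ vanish off $S$, and $Lh\ge0$ on $S$. By (2), $\langle h,M\sigma-T\rangle=\langle h,Lx\rangle=\langle Lh,x\rangle\ge0$. ∎

### A2.2 Proof of Lemma 3

Write $f=f_\tau$. Let $p_u>0$ and $v\sim u$. Taylor's formula gives

$$f(y_v)-f(y_u)-f'(y_u)(y_v-y_u)=(y_v-y_u)^2\int_0^1(1-r)\,f''\big((1-r)y_u+ry_v\big)\,dr.$$

This remains true when $\tau=0$ and $y_v=0$, since both sides then equal $y_u$. Multiply by $w_{uv}p_u$ and sum over all such ordered pairs $(u,v)$. The left sides sum to the right side of the lemma. On the right, the two orientations of an edge combine into the factor $(1-r)p_u+rp_v=p_e(r)$. ∎

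### A2.3 Proof of Lemma 4

Whether $\langle\sigma,h_D\rangle>0$ depends only on the graph and not on the weights. So $Q$ is the minimum of finitely many smooth functions of $t$. It is therefore Lipschitz, and wherever it is differentiable in $(0,1)$, its derivative equals that of any minimizing $Q_D$.

Fix such a $t$, and write $w$ and $L$ for the weights and Laplacian at time $t$. Choose a minimizer $D$ that is minimal under inclusion. Then $h_D>0$ on $D$, because deleting a node where $h_D=0$ would leave $h_D$ unchanged. Put $\phi=h_D/\langle\sigma,h_D\rangle$, so that

$$\langle\sigma,\phi\rangle=1,\qquad\langle T,\phi\rangle=Q,\qquad\max\phi\le Q/T(R). \tag{6}$$

The last bound holds because $\phi$ equals its maximum throughout $R$. Let $y$ be the solution of $Ly=Q\sigma-T$ on $D$ with $y=0$ off $D$.

**Step 1: $y\ge0$.** Suppose $y_u<0$, and let $D'=D\setminus\{u\}$. The function $g=h_D-h_{D'}$ vanishes off $D$ and is harmonic on $D'$. Also $(Lg)_u=-(Lh_{D'})_u\ge0$. Hence

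$$\langle Q\sigma-T,g\rangle=\langle Ly,g\rangle=y_u(Lg)_u\le0.$$

Since $\langle Q\sigma-T,h_D\rangle=0$, it follows that $\langle Q\sigma-T,h_{D'}\rangle\ge0$. This means $Q_{D'}\le Q$, which contradicts the minimality of $D$.

**Step 2: the derivative.** The derivative $\dot h_D$ vanishes off $D$, and $L\dot h_D=-\dot Lh_D$ on $D$. Therefore

$$\langle\sigma,h_D\rangle\,\dot Q=\langle T-Q\sigma,\dot h_D\rangle=-\langle y,L\dot h_D\rangle=\langle y,\dot Lh_D\rangle.$$

Thus $\dot Q=\sum_e\xi_ew_e\,\nabla_ey\,\nabla_e\phi$, and

$$|\dot Q|\le\|\xi\|_\infty I,\qquad\text{where } I:=\sum_ew_e|\nabla_ey||\nabla_e\phi|.$$

**Step 3: splitting $I$.** Let $\tau=\big(w_{\max}\max\{1,\max_u\deg(u)/T_u\}\big)^{-1}$. Then $\tau\sum_{v\sim u}w_{uv}\le T_u$ for all $u$.

Write each term of $I$ as an integral over $r\in[0,1]$, and split the integral according to whether $y_e(r)\le\tau$. Since $y_e$ is affine and nonnegative, the set $\{r:y_e(r)\le\tau\}$ has length at most $\tau/|\nabla_ey|$. Its total contribution is thus at most

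$$\tau\sum_ew_e|\nabla_e\phi|\le\tau\sum_u\phi_u\sum_{v\sim u}w_{uv}\le\langle T,\phi\rangle=Q.$$

If $y_e(r)>\tau$ and $0<r<1$, then $e$ has an endpoint in $D$, so $\phi_e(r)>0$. On this set we apply Cauchy–Schwarz with weights $y_e(r)/\phi_e(r)$ and $\phi_e(r)/y_e(r)$. This gives

$$I\le Q+\sqrt{\mathcal I_0(y,\phi)\ \mathcal I_\tau(\phi,y)}. \tag{7}$$

**Step 4: the first energy.** The vectors $Ly$ and $Q\sigma-T$ agree on $D$. Both are orthogonal to $\phi$: the first because $\langle y,L\phi\rangle=0$, and the second by (6). They therefore have the same sum over $R$.

Now $f_0(\phi)$ is constant on $R$ and vanishes off $D\cup R$, and $L\phi=0$ on the support of $y$. Lemma 3 gives

$$\mathcal I_0(y,\phi)=-\langle Ly,f_0(\phi)\rangle=\langle T-Q\sigma,f_0(\phi)\rangle=\langle T,\phi\log\phi\rangle-Q\langle\sigma,\phi\log\phi\rangle.$$

By (6) and Jensen's inequality, $\langle\sigma,\phi\log\phi\rangle\ge0$. Using (6) once more,

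$$\mathcal I_0(y,\phi)\le Q\log\big(Q/T(R)\big). \tag{8}$$

**Step 5: the second energy.** Both $f_\tau(y)$ and $f_\tau'(y)$ vanish off $D$, and $L\phi=0$ on $D$. Lemma 3 gives

$$\mathcal I_\tau(\phi,y)=\sum_{u\in D}\phi_u\log^+(y_u/\tau)\,(Q\sigma_u-T_u)\le Q\log^+(\max y/\tau).$$

The entries of $L_{DD}^{-1}$ are nonnegative, and each is at most the diagonal entry in its column. A diagonal entry is the effective resistance from a node to $V\setminus D$. By comparison with a shortest path, it is at most $|D|/w_{\min}$. Hence $\max y\le Q|U|/w_{\min}$, and

$$\mathcal I_\tau(\phi,y)\le Q\log(\Gamma|U|Q). \tag{9}$$

Combine (7), (8) and (9) with the inequality $1+\sqrt{z_1z_2}\le\sqrt{(1+z_1)(1+z_2)}$. This proves the lemma. ∎

### A2.4 Proof of Theorem 5

Since $\theta(\kappa,\beta)\ge1$, we have $M'\ge M$. If $M\ge T(V)$, both retrieved sets equal $V$, so assume $M<T(V)$. Put

$$U=S_w(M),\qquad R=U\setminus S_{w'}(M'),\qquad\Lambda=\log\bar M.$$

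Suppose, for a contradiction, that $T(R)\ge\bar M^\beta$.

After rescaling $w'$, we can write $w'_e=w_e\mathrm e^{\xi_e}$ with $\|\xi\|_\infty\le\frac12\log\kappa=2\lambda$. The intermediate weights $w^{1-t}(w')^t$ have spread at most $\Gamma$. Define $Q(t)$ as in Lemma 4. By Lemma 2(ii), $Q(0)\le M$. Put

$$A(t)=\log\big(\mathrm eQ(t)/\bar M^\beta\big)\ge1,\qquad P=(1+\beta)\Lambda.$$

Then $A(0)\le(1-\beta)\Lambda$, and so $A(0)+P\le2\Lambda$.

We have $\log(\mathrm eQ/T(R))\le A$. By (3), $|U|\le M$, so $\log(\mathrm e\Gamma|U|Q)\le A+P$. Lemma 4 therefore gives $|\dot A|\le2\lambda\sqrt{A(A+P)}$ almost everywhere. Equivalently,

$$\Big|\frac{d}{dt}\operatorname{arsinh}\sqrt{A/P}\Big|\le\lambda.$$

Integrating and using the addition formula for $\sinh$, we obtain

$$\sqrt{A(1)}\le\sqrt{A(0)}\cosh\lambda+\sqrt{A(0)+P}\,\sinh\lambda\le\sqrt\Lambda\,\big(\sqrt{1-\beta}\cosh\lambda+\sqrt2\sinh\lambda\big).$$

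Hence $\log Q(1)\le\theta(\kappa,\beta)\Lambda-1<\log M'$. Apply Lemma 2(i) to the weights $w'$ and a minimizing $h_D$. It shows that $S_{w'}(M')$ meets $R$, which contradicts the definition of $R$. ∎

### A2.5 Proof of Theorem 7

Write $\theta=\theta(\kappa,\beta)$. Define $\zeta\ge0$ by $\cosh\zeta=(3-\beta)/(1+\beta)$, and put

$$\zeta'=\zeta+2\lambda,\qquad\varrho=\mathrm e^{2\zeta},\qquad\varrho'=\mathrm e^{2\zeta'}=\kappa\varrho.$$

Then $\sinh^2(\zeta/2)=\frac{1-\beta}{1+\beta}$ and $\cosh^2(\zeta/2)=\frac2{1+\beta}$. It follows that

$$\tfrac{1+\beta}2(\cosh\zeta-1)=1-\beta,\qquad\beta+\tfrac{1+\beta}2(\cosh\zeta'-1)=\theta. \tag{10}$$

Fix a small $\eta\in(0,1/4)$. We will choose constants $\mu$, $W$ and $K$, in that order, and then let $n\to\infty$. Constants denoted $C$, or implicit in $\asymp$, do not depend on $n$.

**Step 1: two functions on the lattice.** The *level* of $(i,j)\in\mathbb Z^2$ is $k=i+j$. Put

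$$X=\mathrm e^{4\mu n/(1+\beta)},\qquad c_k=X^{-1}\mathrm e^{\mu(2k+1)}.$$

In the lattice with *anisotropy* $\gamma$, an edge between levels $k$ and $k+1$ has conductance $\gamma c_k$ if it changes $i$ (horizontal), and $c_k$ if it changes $j$ (vertical). For complex $\nu_1,\nu_2$, the function $g=\mathrm e^{(\nu_1-\mu)i+(\nu_2-\mu)j}$ satisfies

$$Lg=-2X^{-1}\mathrm e^{2\mu k}\big[\gamma\cosh\nu_1+\cosh\nu_2-(\gamma+1)\cosh\mu\big]\,g. \tag{11}$$

Define real numbers $\nu_1,\nu_2,\nu_1',\nu_2'$ by

$$\sinh\nu_1=(1+\eta)\mathrm e^{-\zeta}\sinh\mu,\qquad\sinh\nu_2=(1+\eta)\mathrm e^{\zeta}\sinh\mu,$$

$$\nu_1'=(1-\eta)\mathrm e^{-\zeta'}\mu,\qquad\nu_2'=(1-\eta)\mathrm e^{\zeta'}\mu.$$

For $(\varrho,\nu_1,\nu_2)$, the bracket in (11) equals $\frac12\mu^2(\varrho+1)((1+\eta)^2-1)+O(\mu^4)$. For $(\varrho',\nu_1',\nu_2')$, it equals $\frac12\mu^2(\varrho'+1)((1-\eta)^2-1)+O(\mu^4)$. Fix $\mu>0$ so small that the first is positive, the second is negative, and

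$$2\mu<\nu_1+\nu_2\le2\mu(1+2\eta)\cosh\zeta. \tag{12}$$

Next, fix an integer $W\ge2$ so large that $\omega=\pi/(2W)$ satisfies

$$\cos\omega\,(\varrho\cosh\nu_1+\cosh\nu_2)>(\varrho+1)\cosh\mu.$$

Put

$$\psi=\mathrm e^{(\nu_1-\mu)i+(\nu_2-\mu)j}\cos(\omega(i-j)),\qquad\psi'=\mathrm e^{(\nu_1'-\mu)i+(\nu_2'-\mu)j}.$$

The function $\psi$ is positive on the strip $|i-j|<W$ and vanishes where $|i-j|=W$. Apply (11) with $\gamma=\varrho$ and exponents $\nu_1+\sqrt{-1}\,\omega$ and $\nu_2-\sqrt{-1}\,\omega$. The bracket is real because $\varrho\sinh\nu_1=\sinh\nu_2$, and it is positive by the choice of $W$. Taking real parts shows that $\psi$ is strictly subharmonic on the strip for anisotropy $\varrho$. Also by (11), $\psi'$ is strictly superharmonic for anisotropy $\varrho'$.

Translation by $(1,1)$ multiplies the conductances, $\psi$ and $\psi'$ by constants. So, up to scaling, these are finitely many strict inequalities, and they do not depend on $n$. Hence there is an $\epsilon>0$, independent of $n$, such that they all persist when each conductance is multiplied by an arbitrary factor in $[1-\epsilon,1+\epsilon]$.

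**Step 2: the graph.** Let $\Omega=\{(i,j):|i-j|<W,\ 0<i+j<2n\}$, and keep the lattice edges with an endpoint in $\Omega$. Among their endpoints outside $\Omega$, merge those of level $2n$ with $|i-j|<W$ into one node $v$. Merge all the others into a hub $o$.

Let $c_e$ be the conductance of a kept edge $e$ for anisotropy $\varrho'$. Replace $e$ by a *bundle* of $J_e=\lceil Kc_e\rceil$ internally disjoint paths, each with $\ell_e=\lceil J_e/c_e\rceil\ge K$ edges. Then

$$J_e/\ell_e=c_e\big(1+O(1/K)\big),\qquad J_e\ell_e\le C(c_e+1/c_e). \tag{13}$$

Attach to $v$ a set $R$ of leaves, as many as $v$ has edges so far. Since $c_{2n-1}\asymp X^\beta\ge1$, we have $|R|\asymp T_v\asymp X^\beta$. Finally, attach $\lceil X^{\theta+1}\rceil$ leaves to $o$. Every budget used below is smaller than $T_o$, so by (3) the hub is never retrieved.

We specify each embedding by its angle in the plane, with the query at angle $0$.

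- The nodes of $\Omega\cup\{v,o\}$ and all leaves have angle $\pi/2$.
- On a path in a vertical bundle, the first and last internal nodes have angle $\pi/4$, and the other internal nodes have angle $0$.
- On a path in a horizontal bundle, the corresponding angles are $3\pi/4$ and $\pi$.

Then $w^0_e\in\{1,1/\sqrt2\}$ for every edge. All but four edges of each path have $w^0_e=1$. On those edges, $w^q_e=a+2b$ in vertical bundles and $w^q_e=a-2b$ in horizontal bundles. The four remaining weights are bounded above and below by positive constants.

By (13), up to factors $1+O(1/K)$, the effective conductances of the bundles are those of anisotropy $\varrho'$ under $w^0$. Under $w^q/(a+2b)$ they are those of anisotropy $\varrho'/\kappa=\varrho$. Fix $K\ge4$ so large that these factors lie in $[1-\epsilon,1+\epsilon]$.

Below, functions are extended harmonically along the paths. Their Laplacians on $\Omega$ are then given by the effective conductances.

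Let $\psi_0$ be the maximum of $\psi$ on the level-$0$ points of the strip. By (12), there is a constant $k_0\ge1$ with $\psi(k_0,k_0)\ge\psi_0+1$. The seed is $s=(k_0,k_0)$.

**Step 3: the query-aware diffusion retrieves $R$.** Use the weights $w^q$, and define $\phi$ as follows.

- On $\Omega$, let $\phi=\max(\psi-\psi_0,0)$.
- On $o$ and its leaves, let $\phi=0$.
- At $v$, let $\phi_v$ be the largest value of $\psi$ at the points merged into $v$.
- On $R$, let $\phi=(1+w^q_{\max}/w^q_{\min})\,\phi_v$.

The function $\max(\psi-\psi_0,0)$ is subharmonic on $\Omega$. It vanishes at the points merged into $o$, and it is at most $\phi_v$ at the points merged into $v$. Hence $\phi$ is subharmonic on $\Omega$. It is subharmonic at $o$ and its leaves because it vanishes there. It is subharmonic at $v$ because half of the edges at $v$ lead to $R$, where $\phi$ was chosen large enough. So $\phi$ is subharmonic off $R$, and $\phi_s\ge1$.

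Since $T=\deg$, we have $\langle T,\phi\rangle=\sum_{\{u,u'\}\in E}(\phi_u+\phi_{u'})$. Consider a bundle whose lower end is at level $2nt$, where $t\in[0,1]$. It has $c_e\asymp X^{-1+(1+\beta)t}$. By (10), (12) and the identity $2\mu n=\frac{1+\beta}{2}\log X$, the values of $\phi$ on it are at most

$$C\mathrm e^{(\nu_1+\nu_2-2\mu)nt}\le CX^{(1-\beta)t+3\eta}.$$

By (13), this bundle contributes at most

$$C\big(X^{-1+2t}+X^{1-2\beta t}\big)X^{3\eta}\le2CX^{1+3\eta}.$$

There are $O(n)=O(\log X)$ bundles. The edges to $R$ contribute at most $CX^\beta X^{1-\beta+3\eta}$. Thus, for large $n$,

$$\langle T,\phi\rangle<M:=X^{1+4\eta}.$$

By Lemma 2(i), $S_{w^q}(M)$ meets $R$. The leaves in $R$ are interchangeable and the minimizer is unique, so $R\subseteq S_{w^q}(M)$.

**Step 4: the agnostic diffusion misses $R$.** Use the weights $w^0$. Define $\phi'$ to equal $\psi'$ on $\Omega$ and $0$ on $o$ and its leaves. On $\{v\}\cup R$, let $\phi'$ equal the smallest value of $\psi'$ at the points merged into $v$. Compared with $\psi'$, we have only lowered values outside $\Omega$. So $\phi'\ge0$ is superharmonic off $\{v,o\}$.

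Suppose that $v\in S=S_{w^0}(M')$ for some $M'\le X^\theta$. Let $h$ equal $1$ at $v$, be harmonic on $S\setminus\{v\}$, and vanish off $S$. Since $o\notin S$, the maximum principle gives $h\le\phi'/\phi'_v$. Lemma 2(ii), applied to the set $\{v\}$, gives $M'h_s\ge\langle T,h\rangle\ge T_v$. Using (10),

$$M'\ge\frac{T_v\,\phi'_v}{\phi'_s}\ge C^{-1}X^\beta\,\mathrm e^{(\nu_1'+\nu_2'-2\mu)n}\ge C^{-1}X^{\theta-\eta\cosh\zeta'}.$$

Hence, for large $n$, the node $v$ is not retrieved at any budget $M'\le X^{\theta-2\eta\cosh\zeta'}$. Then no $u\in R$ is retrieved either. Indeed, if $x_u>0=x_v$, then $(Lx)_u>0$, whereas (2) requires $(Lx)_u=-T_u$.

**Step 5: conclusion.** Choose $\eta$ so small that

$$\frac{\theta-2\eta\cosh\zeta'}{1+4\eta}\ge\theta-\delta\qquad\text{and}\qquad\frac{\beta}{1+4\eta}>\beta-\delta.$$

For large $n$, the set $R$ lies in $S_{w^q}(M)\setminus S_{w^0}(M^{\theta-\delta})$ and has at least $M^{\beta-\delta}$ elements.

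For the version with nonnegative similarities, halve all the angles. The horizontal factor $a-2b$ becomes $a$, the base weights stay in $[1/\sqrt2,1]$, and the proof is otherwise unchanged. ∎

### A2.6 Proof of Theorem 8

Rescale $w'$ and interpolate as in Section A2.4, so that $\|\xi\|_\infty\le2\lambda$. Let $g_u$ solve $Lg_u=\mathbf 1_u$ on $V\setminus Z$ with $g_u=0$ on $Z$. Write $g_{uu'}=g_u(u')=g_{u'}(u)$. Then

$$A=2+\log(g_{vv}/g_{sv}),\qquad B=2+\log(g_{ss}/g_{sv}),\qquad\dot g_{uu'}=-\sum_e\xi_ew_e\,\nabla_eg_u\,\nabla_eg_{u'}.$$

Since $\sum_ew_e(\nabla_eg_u)^2=g_{uu}$, we have $|\dot g_{uu}|\le2\lambda g_{uu}$.

The functions $g_s$ and $g_v$ have the same support, so Lemma 3 applies. It gives

$$\mathcal I_0(g_s,g_v)=g_{sv}\log g_{vv}-f_0(g_{sv})=g_{sv}(A-1).$$

In the same way, $\mathcal I_0(g_v,g_s)=g_{sv}(B-1)$. By Cauchy–Schwarz, as in (7),

$$|\dot g_{sv}|\le2\lambda\,g_{sv}\sqrt{(A-1)(B-1)}.$$

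Therefore

$$|\dot A|,\ |\dot B|\le2\lambda\Big(1+\sqrt{(A-1)(B-1)}\Big)\le2\lambda\sqrt{AB}.$$

It follows that

$$\frac d{dt}\big(\sqrt A+\sqrt B\big)\le\lambda\big(\sqrt A+\sqrt B\big),\qquad\frac d{dt}(A+B)\le2\lambda(A+B).$$

Integrating over $[0,1]$ proves both inequalities.

For optimality, take the path $0,1,\dots,n$ with unit weights, and join each of its nodes to one absorbing node by an edge of weight $c$. If $\cosh\nu=1+c/2$, then

$$F(0,n)=F(n,0)=\frac{\cosh(\nu/2)}{\cosh((n+\frac12)\nu)}.$$

Replacing $c$ by $\kappa c$ is a reweighting of contrast $\kappa$. Letting $n\to\infty$ and then $c\to0$, it multiplies both $A$ and $B$ by a factor tending to $\sqrt\kappa$.

For PageRank, add an absorbing node and join each node $u$ to it with weight $\frac\alpha{1-\alpha}\sum_{u'\sim u}w_{uu'}$. Do the same for $w'$. This does not increase the contrast. In the enlarged network, $F_w(s,v)=\pi_s(v)/\pi_v(v)$, and $\alpha\le\pi_v(v)\le1$. The same relations hold with $s$ and $v$ exchanged, and for $w'$. The second inequality of the theorem now gives

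$$\pi'_s(v)\pi'_v(s)\ge\alpha^2F_{w'}(s,v)F_{w'}(v,s)\ge\alpha^2\mathrm e^{-4(\sqrt\kappa-1)}\big(\pi_s(v)\pi_v(s)\big)^{\sqrt\kappa}.\qquad∎$$
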